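# Adaptive Updates at No Leading-Order Cost for Differentially Private Set Union

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the differentially private release of the union of users' item sets. Carvalho, Wang and Gondara proved that one greedy update rule is private without sampling, at threshold $1+\ln(1/2\delta)/\varepsilon$, when each user distributes a total weight of 1. We remove the restrictions on both the rule and the budget. In our mechanism, users may react arbitrarily to the items released so far, and their weights may come from any symmetric budget $K$ that is bounded in Euclidean norm. There is no sampling and no bound on set sizes. For fixed $\varepsilon$ and $\delta\to0$, the threshold is $(\tau(K)+o(1))\ln(1/\delta)/\varepsilon$, for a constant $\tau(K)$ that we characterize. No histogram-based rule achieves a smaller constant, even without adaptivity. In particular, at $1+o(1)$ times the earlier greedy threshold, a user can spread a total weight of $\sqrt k/O(\ln^{1/12}(1/\delta))$ over $k$ items, for every $k$. For moderate $\delta$, we give a greedy Gaussian mechanism that needs no more noise than the standard one-shot mechanism.

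## 1 Introduction

Extracting a vocabulary, or listing the keys of a GROUP BY query, amounts to computing the union of sets held by different users. A rare item in the union can identify its owner, so the release needs protection. A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-*differentially private* (DP) (Dwork et al. 2006) if
$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$$
for every event $O$ and all databases $D,D'$ that differ by adding or removing one user. Two distributions that satisfy this inequality in both directions are $(\varepsilon,\delta)$-*indistinguishable*.

We write $L=\ln(1/\delta)$. Unless stated otherwise, $o(1)$ refers to $\delta\to0$ with $\varepsilon$ fixed.

### 1.1 Differentially Private Set Union

**Problem 1** (DPSU; Gopi et al. 2020)**.** *Each user $i$ holds a finite subset $W_i$ of an infinite universe $U$. Release as much of $\cup_iW_i$ as possible, and nothing outside it, under $(\varepsilon,\delta)$-DP.*

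Most solutions let each user place a limited amount of weight on its items, and then release the items whose noisy total passes a threshold. The mechanism GW of Carvalho, Wang and Gondara (2022) processes users one at a time. Each user spends a total weight of 1 on its most frequent items that are still below a cutoff $\Gamma\ge1$. Their main theorem states that GW, with Laplace noise, is $(\varepsilon,\delta)$-DP at the threshold
$$\rho_{GW}=1+\ln(1/2\delta)/\varepsilon .$$

The theorem needs no bound on $|W_i|$. However, it covers a single update rule and an $\ell_1$ budget, and its authors note that the rule does not admit Gaussian noise. It therefore misses the main benefit of an $\ell_2$ budget, under which a user can spread a total weight of $\sqrt k$ over $k$ items.

### 1.2 Contributions

**Arbitrary updates and budgets:** We let all users add weight simultaneously, in continuous time. Theorem 1 shows that this is DP for every budget $K$ and every way in which users react to past releases. The threshold does not depend on the number of users, their set sizes, or the number of reallocations.

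**More weight at the threshold of GW:** For every $\eta\in(0,1]$, threshold $(1+\eta+o(1))\rho_{GW}$ supports both the $\ell_1$ budget of GW and an $\ell_2$ budget of radius $\sqrt\eta$ (Theorem 2). The histogram of GW can also serve as a starting point (Theorem 4).

**Adaptivity is free to first order:** For every budget, our leading constant is the best possible even for a non-adaptive rule that sees the final histogram (Theorem 6).

**Greedy updates with Gaussian noise:** The lower-order terms of Theorem 1 are explicit but large, so its comparison with $\rho_{GW}$ is asymptotic. Theorem 3 gives a greedy $\ell_2$ mechanism with small constants.

Section 2 reviews earlier work. Section 3 presents the mechanisms, Section 4 treats knowledge transfer, and Section 5 proves the utility and lower bounds.

## 2 Related Work

Noisy thresholding goes back to Korolova et al. (2009). Gopi et al. (2020) sample at most $\Delta_0$ items per user and let later users react to earlier ones, provided the update policy is *contractive*. This is a severe restriction. They show that a natural greedy policy fails, and Kulkarni (2026) gives a counterexample to the claimed $\ell_2$-contractivity of their $\ell_1$-descent policy.

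DP-SIPS (Swanberg, Desfontaines and Haney 2023) removes released items between rounds and splits the privacy parameters among the rounds. MAD (Chen et al. 2025) reroutes part of the excess weight at no privacy cost, and its two-round version MAD2R also reuses noisy weights. All of these mechanisms sample $\Delta_0$ items.

Desfontaines et al. (2022) find the optimal release probabilities when each user has one item. Harrison and Manurangsi (2026) extend this to approximate Rényi DP. They also give SNAPS, a non-adaptive rule for $\ell_p$-bounded weights whose guarantee depends on $\Delta_0$. Dick et al. (2025) show that no mechanism is optimal on all databases when users hold several items.

*Table 1: Comparison with earlier adaptive mechanisms.*

| Mechanism | Sampling | Budget | Reallocation | Threshold |
|---|---|---|---|---|
| Policy Gaussian | Yes | $\ell_2$ | Contractive policies | Grows with $\Delta_0$ |
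| DP-SIPS, MAD2R | Yes | $\ell_2$ | A few rounds | Grows with $\Delta_0$ and rounds |
| GW | No | $\ell_1$ | One greedy rule | $(1+o(1))L/\varepsilon$ |
| **This work** | **No** | **Any $K$** | **Any policy** | $(\tau(K)+o(1))L/\varepsilon$ |

We borrow several ideas. Ranking by local or public frequency comes from GW, and reacting to released items comes from DP-SIPS. Our greedy policy is a weighted form of the simultaneous eating procedure of Bogomolnaia and Moulin (2001). Charging a user only for its own contributions is in the spirit of individual privacy accounting (Feldman and Zrnic 2021). Other standard tools are credited where they are used.

## 3 Main Algorithms

### 3.1 Eliminating Sampling for General Budgets

A *budget* is a nonempty set $K\ne\{0\}$ of nonnegative, finitely supported vectors indexed by $U$. We require that $K$ be closed under permuting items and under lowering entries, and that $\|w\|_2\le1$ for all $w\in K$. Up to scaling, the last condition is necessary (Theorem 7). We write $B_p$ for the budget $\{w\ge0:\|w\|_p\le1\}$, where $1\le p\le2$.

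A nondecreasing function $\beta:(0,1]\to(0,\infty)$, extended by $\beta(0)=0$, is *admissible* for $K$ if
$$\sum_uw_u\,\beta(s_u)\le1\qquad\text{whenever } w\in K,\ s_u\ge0,\ \sum_us_u\le1. \tag{1}$$
By linearity, (1) then holds for all $w$ in the convex hull of $K$. Define
$$I(\beta)=\int_0^1\frac{ds}{\beta(s)},\qquad \tau(K)=\inf_{\beta\text{ admissible}}I(\beta).$$
By Cauchy–Schwarz, $\beta(s)=\sqrt s$ is always admissible, so $\tau(K)\le2$.

The intuition is as follows. If items are released independently with probabilities $\delta^{s_u}$, then a joint release has probability at least $\delta$ only when $\sum s_u\le1$. Condition (1) lets the logarithm of each release probability grow at slope $\varepsilon\beta(s_u)$ in the weight.

Fix $\varepsilon>0$ and $0<\delta<1$, and put
$$\Lambda=1+\varepsilon+\ln\frac3\delta,\qquad \nu=\Lambda^{1/6},\qquad \varepsilon'=\varepsilon\Big(1-\frac1{2\nu}\Big),\qquad \mu=\varepsilon\Lambda,$$
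$$\sigma=\frac1\kappa=\frac{64\nu^5}{\varepsilon},\qquad b=\frac{64\nu^7}{\varepsilon},\qquad s_0=10+5\ln\Lambda .$$
Fix an admissible $\beta$ with $I=I(\beta)\le2$ and $\beta(1)\le\Lambda$. Set
$$z_1=\sigma+1,\qquad z_2=z_1+I\Lambda/\varepsilon',\qquad z_3=z_2+s_0\sigma .$$
We will use the bounds
$$\kappa b=\nu^2\ge1,\qquad b\ge64,\qquad z_2\le2b,\qquad z_3+1\le16b,\qquad 3\kappa b^3\mu^2\le e^{s_0}. \tag{2}$$
The last three follow from $2+I\Lambda/\varepsilon'\le6\Lambda/\varepsilon\le b$, from $1+s_0=11+15\ln\nu^2\le15\nu^2$, and from $3\kappa b^3\mu^2=12288\,\Lambda^{14/3}\le e^{10}\Lambda^5$.

The *release rate* at weight $z\ge0$ is
$$h(z)=\kappa\,A(z)\,e^{-J(z)-F(z)},$$
where:

- $A(z)=\min\{1,\kappa z\}^2$.
- $J=\Lambda$ on $[0,z_1]$ and $J=0$ on $[z_2,\infty)$. In between, $J(z)$ is the solution of $z_2-z=\frac{\Lambda}{\varepsilon'}\int_0^{J(z)/\Lambda}\frac{ds}{\beta(s)}$.
- $F=s_0$ on $[0,z_2]$ and $F=0$ on $[z_3,\infty)$. In between, $F$ is linear with slope $-\kappa$.

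The factor $A$ replaces sampling. It vanishes quadratically at 0, so the release rates of one user's unique items have a small sum, however many such items there are.

**Lemma 1.** *The function $h$ is nondecreasing, $h(0)=0$, and $h=\kappa$ on $[z_3,\infty)$. For $0\le y\le z$,*
$$J(y)-J(z)\le\varepsilon'\beta\big(J(y)/\Lambda\big)(z-y)\le\mu(z-y), \tag{3}$$
$$\sqrt{h(z)}-\sqrt{h(y)}\le\tfrac12\kappa^{3/2}(z-y). \tag{4}$$

*Proof.* The first sentence is immediate. Inequality (3) follows from $z-y\ge\frac\Lambda{\varepsilon'}\int_{J(z)/\Lambda}^{J(y)/\Lambda}\frac{ds}{\beta(s)}$ and the monotonicity of $\beta$.

For (4), we bound the slope of $\sqrt h$ on the three intervals where it is not constant. On $[0,\sigma]$ it is $\kappa^{3/2}e^{-(\Lambda+s_0)/2}$. On $[z_1,z_2]$ it is at most $\frac12\sqrt\kappa\,\mu e^{-s_0/2}$, and (2) gives $\mu^2e^{-s_0}\le\kappa^2/(3\kappa^3b^3)\le\kappa^2$. On $[z_2,z_3]$ it is at most $\frac12\kappa^{3/2}$. □

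### 3.2 Greedy and Arbitrary Updates

Time runs from 0 to 1. The *transcript* lists the items released so far, with their release times. A *policy* maps a user's own data and the current transcript to a rate vector $r_i\in K$, supported on that user's unreleased items. Rates therefore change only at releases. We impose no contractivity or monotonicity.

Our main example is the *greedy policy*. Fix weights $c_1\ge c_2\ge\dots\ge0$ whose finite initial segments lie in $K$. Each user ranks its items by its own frequency counts, with ties broken by a fixed order of $U$. It gives rate $c_j$ to its $j$-th unreleased item. For $K=B_2$, one choice that needs no tuning is
$$\hat c_j=\frac1{2\sqrt{j+1}\,\ln(j+1)},\qquad\text{for which }\sum_j\hat c_j^{\,2}\le1 .$$

### 3.3 Putting All Together: SU

Our mechanism is **SU**, for **S**imultaneous **U**pdates.

> **Algorithm 1: SU**
>
> 1. For each $u\in\cup_iW_i$, set $H[u]=0$ and draw $E_u\sim\mathrm{Exp}(1)$ independently.
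> 2. As $t$ runs from 0 to 1, increase $H[u]$ at rate $N[u]=\sum_ir_i[u]$.
> 3. Release $u$ when $\int_0^th(H[u])\,(b+N[u])\,dt'$ reaches $E_u$. After each release, recompute the rates.
> 4. At time 1, return the released items.

The weights are linear in time between releases, so the process can be computed in at most $|\cup_iW_i|+1$ stages. We assume exact real arithmetic. The public term $b$ masks the effect of a single user's rate on the timing of a release.

The threshold of SU is
$$\rho=z_3+\sigma=1+\frac{I\Lambda}{\varepsilon'}+(12+5\ln\Lambda)\sigma=1+\frac{I\Lambda+O(\Lambda^{5/6}\ln\Lambda)}{\varepsilon}, \tag{5}$$
where the implied constant is absolute. We prove three lemmas before stating the guarantee in Theorem 1.

Let $D'$ be $D$ plus one user. We run both processes on the finite item set of $D'$. This changes nothing for $D$, since $h(0)=0$.

Call $f=f_u(t)$ *predictable* if it is determined by the transcript before time $t$. Write $\sum_{\rm rel}f$ for its sum over the releases $(u,t)$, and $\int f$ for $\int_0^1\sum_{u\text{ unreleased}}f_u(t)\,dt$. We use two standard facts about point processes (Daley and Vere-Jones 2003, Chapter 7). For any bounded predictable intensity $\lambda\ge0$, the transcript has probability density
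$$p_\lambda=\Big(\prod_{\rm rel}\lambda\Big)\exp\Big(-\int\lambda\Big).$$
Also, $\mathbb E\sum_{\rm rel}f=\mathbb E\int\lambda f$ for bounded predictable $f$. Since $p_{\lambda e^f}$ is a density too, Markov's inequality gives
$$\Pr\Big[\sum_{\rm rel}f>\int\lambda(e^f-1)+\xi\Big]\le e^{-\xi}. \tag{6}$$

Now fix a transcript. Every user of $D$ chooses the same rates in both processes. Hence the gap $w(t)=H'(t)-H(t)$ between the two histograms has the following property.

**(P)** *The gap is nonnegative and nondecreasing, its derivative $r$ satisfies $\|r\|_2\le1$, and $w(1)$ lies in the convex hull of $K$.*

Indeed, $w(1)$ is the time average of the extra user's rate vectors. In particular, $\sum_uw_u(1)^2\le1$.

For an unreleased item at a given time, let $y$ and $z=y+w$ be its weights under $D$ and $D'$. Let $v=b+dy/dt$. The two intensities are
$$\lambda=h(y)\,v\ \le\ \lambda'=h(z)(v+r).$$
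Let $p$ and $p'$ be the corresponding densities. Put $g=1-\lambda/\lambda'\in[0,1]$, with $g=0$ if $\lambda'=0$, and put $a=b/4$. Since $v+r=b+dz/dt$, for each item and each $Z\ge0$ we have
$$\int_0^1\mathbf 1[z<Z]\,(v+r)\,dt\le b+Z. \tag{7}$$

**Lemma 2.** *On every transcript, $Q=\int\lambda'g^2$ satisfies $aQ\le9\varepsilon/(64\nu)$.*

*Proof.* Where $\lambda'>0$ we have $g\le g_1+g_2$, with $g_1=r/(v+r)$ and $g_2=1-h(y)/h(z)$. First, $\lambda'g_1^2\le\kappa r^2/b$, so $\int\lambda'g_1^2\le\kappa/b$.

Next, $g_2=0$ unless $y<z_3$, in which case $z<z_3+1$. By (4),
$$h(z)g_2^2=\frac{(h(z)-h(y))^2}{h(z)}\le4\big(\sqrt{h(z)}-\sqrt{h(y)}\big)^2\le\kappa^3w_u(1)^2 .$$
Summing over items and using (7) and (2) gives $\int\lambda'g_2^2\le17\kappa^3b$.

Therefore $Q\le2\kappa/b+34\kappa^3b\le36\kappa^3b$, and $aQ\le9\kappa^3b^2=9\varepsilon/(64\nu)$. □

**Lemma 3.** $\Pr_D[\,p>e^\varepsilon p'\,]\le\delta$.

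*Proof.* Note that $p>0$ implies $p'>0$. Let $\lambda''=\lambda'(1-g)^{a+1}$. Where $p'>0$,
$$\frac{p^{a+1}}{(p')^a}=p_{\lambda''}\exp\Big(\int\lambda'\big[(1-g)^{a+1}-1+(a+1)g\big]\Big).$$
By Taylor's theorem, the bracket is at most $a(a+1)g^2/2\le a^2g^2$. Lemma 2 then gives $\mathbb E_D(p/p')^a\le e^{a\varepsilon/2}$. By Markov's inequality, the probability in question is at most $e^{-a\varepsilon/2}\le e^{-8\Lambda}\le\delta$. □

**Lemma 4.** $\Pr_{D'}[\,p'>e^\varepsilon p\,]\le\delta$.

*Proof.* Almost surely under $D'$, every release has $z>0$, and
$$\ln\frac{p'}{p}=\sum_{\rm rel}x-\int\lambda'g,$$
where $x=-\ln(1-g)\in[0,\infty]$ splits as
$$x=\ln\Big(1+\frac rv\Big)+\ln\frac{A(z)}{A(y)}+\big(J(y)-J(z)\big)+\big(F(y)-F(z)\big). \tag{8}$$
Let $\bar g=\min\{g,1/a\}$. Considering the cases $g\le1/a$ and $g>1/a$ separately shows that
$$x\le\bar g+\bar g^2+(x-1/a)_+ . \tag{9}$$
We exclude three events, each of probability at most $\delta/3$.

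*Step 1: small jumps.* Take $f=a(\bar g+\bar g^2)\le3/2$. Then $e^f-1\le f+f^2\le a(g+3ag^2)$. By (6), except with probability $e^{-\Lambda}\le\delta/3$,
$$\sum_{\rm rel}(\bar g+\bar g^2)-\int\lambda'g\le\Lambda/a+3aQ. \tag{10}$$

*Step 2: items of almost zero weight.* Suppose that $\ln(A(z)/A(y))>1/b$. Then $y<\sigma$, so $z<z_1$ and $h(z)=\kappa A(z)e^{-\Lambda-s_0}$. Moreover,
$$\frac{\sqrt{A(z)}}{3b}\le\sqrt{A(z)}\big(1-e^{-1/(2b)}\big)\le\sqrt{A(z)}-\sqrt{A(y)}\le\kappa w .$$
Since $3\kappa\le\mu$, this gives $A(z)\le b^2\mu^2w_u(1)^2$. By (7) and (2), the expected number of releases of this kind is at most
$$\kappa e^{-\Lambda-s_0}\,b^2\mu^2\cdot3b\le e^{-\Lambda}.$$
So, except with probability $\delta/3$, there are none.

*Step 3: large jumps.* Call an item *heavy* at time $t$ if $w_u(t)>1/(b\mu)$. At most $b^2\mu^2$ items ever become heavy. Take $f=J(z)\mathbf 1[\text{heavy}]$. If $f>0$, then $z<z_2$ and $h(z)e^f\le\kappa e^{-s_0}$. Hence
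$$\int\lambda'(e^f-1)\le b^2\mu^2\cdot\kappa e^{-s_0}\cdot3b\le1 .$$
By (6), except with probability $\delta/3$, we have $\sum_{\rm rel}f\le1+\ln(3/\delta)=\Lambda-\varepsilon$.

Assume this bound holds. For $\theta\in[0,1]$ let $\Psi(\theta)=\sum_uJ(z_u-\theta w_u)$, where the sum is over the heavy releases and $z_u,w_u$ are taken at the release time. The function $\Psi$ is continuous and nondecreasing, and $\Psi(0)\le\Lambda-\varepsilon$. Let $\theta^*$ be the largest $\theta\in[0,1]$ with $\Psi(\theta)\le\Lambda$.

The numbers $s_u=J(z_u-\theta^*w_u)/\Lambda$ sum to at most 1. By (3), (1) and (P),
$$\Psi(\theta^*)-\Psi(0)\le\varepsilon'\sum_uw_u(1)\beta(s_u)\le\varepsilon' .$$
Thus $\Psi(\theta^*)<\Lambda$, which forces $\theta^*=1$. Consequently,
$$\sum_{\text{heavy releases}}\big(J(y)-J(z)\big)\le\varepsilon'. \tag{11}$$

*Step 4: summing up.* Since $1/a=4/b$, the quantity $(x-1/a)_+$ is at most the sum of $(\text{term}-1/b)_+$ over the four terms of (8). Outside the three excluded events, these contribute as follows.

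- The first term contributes nothing, because $r/v\le1/b$.
- The second term contributes nothing, by Step 2.
- The third term is at most $\mu w\le1/b$ unless the release is heavy. By (11), it contributes at most $\varepsilon'$ in total.
- The fourth term contributes at most $(\kappa w-1/b)_+\le b\kappa^2w^2/4$ per release, hence at most $a\kappa^2$ in total.

Together with (9), (10) and Lemma 2, this yields
$$\ln\frac{p'}p\le\varepsilon'+\frac\Lambda a+3aQ+a\kappa^2\le\varepsilon'+\frac{(4+27+1)\,\varepsilon}{64\nu}=\varepsilon .\qquad\square$$

**Theorem 1.** *Let $\varepsilon>0$ and $0<\delta<1$. Let $K$ be a budget, and let $\beta$ be admissible with $I(\beta)\le2$ and $\beta(1)\le\Lambda$. For every policy:*

1. *SU is $(\varepsilon,\delta)$-DP, even if the whole transcript is published.*
2. *For every item and every $\xi\ge0$, the probability that the item reaches weight $\rho+\xi\sigma$ without being released is at most $e^{-1-\xi}$.*

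*For fixed $K$ and $\varepsilon$, one can choose $\beta$ so that $\rho=(\tau(K)+o(1))L/\varepsilon$.*

*Proof.* For any set $O$ of transcripts,
$$\Pr_{D'}[O]\le e^\varepsilon\Pr_D[O]+\Pr_{D'}[p'>e^\varepsilon p],$$
and the same holds with the roles exchanged. Lemmas 3 and 4 give the first claim.

When an item has weight $H[u]$, the integral in line 3 of Algorithm 1 is at least $\int_0^{H[u]}h(z)\,dz\ge(H[u]-z_3)/\sigma$. So the item is released by the time its weight reaches $z_3+\sigma E_u$. This gives the second claim.

Finally, every fixed admissible $\beta$ satisfies $\beta(1)\le\Lambda$ once $\delta$ is small. The last claim follows from (5) by letting $I(\beta)$ tend to $\tau(K)$ slowly enough. If $\tau(K)=2$, take $\beta(s)=\sqrt s$. □

### 3.4 Threshold Comparison

For $0<\eta\le1$, let $K_\eta$ be the convex hull of $B_1\cup\sqrt\eta\,B_2$.

**Theorem 2.** *We have $\tau(K_\eta)=1+\eta$, and $\tau(B_p)=p$ for $1\le p\le2$.*

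*Proof.* The function $\min\{1,\sqrt{s/\eta}\}$ is admissible for $B_1$ and for $\sqrt\eta B_2$, hence for $K_\eta$. It has $I=2\eta+(1-\eta)=1+\eta$. By Hölder's inequality, $s^{1-1/p}$ is admissible for $B_p$, and it has $I=p$.

For the converse, all these budgets contain a unit vector, so every admissible $\beta$ is at most 1. This settles $p=1$. For $B_p$ with $p>1$, put $q=p/(p-1)$ and $\phi=\beta^q$. For $K_\eta$, put $q=2$ and $\phi=\eta\beta^2$. By norm duality, $\sum\phi(s_j)\le1$ whenever $\sum s_j\le1$.

Such functions are called dual feasible in bin packing, and we use a pairing argument from that field (see Coffman and Lueker 1991). Given $t\in(0,1]$, choose $c\in\{1,\frac12,\frac14,\dots\}$ with $c/2<t\le c$. Taking $1/c$ copies of the pair $(s,c-s)$ shows that $\phi(s)+\phi(c-s)\le c$. Hence $\int_{c-t}^t(\phi(s)-s)\,ds\le0$. Repeat this on the remaining interval $[0,c-t]$. Since $c$ at least halves each time, we obtain
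$$\int_0^t\phi(s)\,ds\le\int_0^ts\,ds .$$

It follows that $\int\psi\phi\le\int\psi(s)\,s\,ds$ for every nonnegative nonincreasing $\psi$. Apply this with $\psi(s)=s^{-1-1/q}\mathbf 1[s<t]$ in the tangent inequality
$$\phi(s)^{-1/q}\ge s^{-1/q}-q^{-1}s^{-1-1/q}(\phi(s)-s).$$
The result is $\int_0^t\phi^{-1/q}\ge\int_0^ts^{-1/q}ds$.

For $B_p$, taking $t=1$ gives $I(\beta)\ge p$. For $K_\eta$, taking $t=\eta$ gives $\int_0^\eta1/\beta\ge2\eta$, while $\int_\eta^11/\beta\ge1-\eta$. □

Equation (5) is uniform in $\eta$, so we may let $\eta$ shrink with $\delta$.

**Corollary 1.** *Take $K=K_\eta$ with $\eta=\Lambda^{-1/6}$. Then SU is $(\varepsilon,\delta)$-DP for every policy, with $\rho=(1+o(1))\rho_{GW}$. At each moment, a user may spend the full $\ell_1$ budget of GW, or may spread a total rate of $\sqrt k/\Lambda^{1/12}$ evenly over $k$ items, for any $k$.*

A greedy policy that combines both uses is $c_j=(1-\eta)\mathbf 1[j=1]+\eta^{3/2}\hat c_j$.

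### 3.5 Greedy Updates with Gaussian Noise

If each user supports at most $k$ items at a time, a simpler mechanism gives small constants. Users still keep all their items, and may support many more than $k$ of them over the run.

Let $\Phi$ be the standard normal distribution function. Choose $\sigma_G$ and $\rho_G$ so that
$$\Phi\Big(\frac1{2\sigma_G}-\varepsilon\sigma_G\Big)-e^\varepsilon\Phi\Big(-\frac1{2\sigma_G}-\varepsilon\sigma_G\Big)\le\frac\delta2,\qquad \rho_G=\sigma_G\,\Phi^{-1}\Big(1-\frac{e^{-\varepsilon}\delta}{4k}\Big). \tag{12}$$
The first condition says that a Gaussian mechanism with sensitivity 1 and standard deviation $\sigma_G$ is $(\varepsilon,\delta/2)$-DP (Balle and Wang 2018). Policy Gaussian and MAD use the same $\sigma_G$.

> **Algorithm 2: SU-G**
>
> Fix $M\ge1$ and weights $c_1,\dots,c_k\ge0$ with $\sum c_j^2\le1$. Initially every item is open and $Y[u]=0$. Repeat $M$ times:
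>
> 1. Each user reads its ranking from the top until it has met $k$ open items or the list ends. It adds $c_j/M$ to $Y[u]$ for the $j$-th open item $u$.
> 2. Add independent $\mathcal N(0,\sigma_G^2/M)$ noise to every $Y[u]$. Permanently close each item with $Y[u]\ge\rho_G$.
>
> Return the closed items that some user has read.

**Theorem 3.** *SU-G is $(\varepsilon,\delta)$-DP for every $M$ and all set sizes.*

*Proof.* Run both processes on the item set of $D'$. Items that nobody reads do not affect the output.

Given the past, each round is a Gaussian mechanism whose ratio of sensitivity to standard deviation is $1/(\sigma_G\sqrt M)$. Under adaptive composition these ratios add in squares (Dong, Roth and Su 2022). So the array $\mathbf Y$ of all noisy values is as private as one Gaussian mechanism with ratio $1/\sigma_G$. Its laws under $D$ and $D'$ are therefore $(\varepsilon,\delta/2)$-indistinguishable.

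The outputs on $D$ and $D'$ are functions $R(\mathbf Y)$ and $R'(\mathbf Y)$. We bound $\Pr_D[R\ne R']$. Let $S$ be the set of items read by users of $D$. In the run on $D$, the event $S=S_0$ is determined by the noise on $S_0$. Thus, given $S$, each item outside $S$ has zero weight and unconditioned noise. By Lévy's maximal inequality, it closes with probability at most $2\Phi(-\rho_G/\sigma_G)$.

Consider the extra user's first $k$ items outside $S$, or all of them if there are fewer. If none of these closes, the extra user reads no other item outside $S$, and so $R=R'$. Hence
$$\Pr_D[R\ne R']\le2k\,\Phi(-\rho_G/\sigma_G)=e^{-\varepsilon}\delta/2 .$$
For every event $O$, it follows that
$$\Pr_{D'}[R'\in O]\le e^\varepsilon\Pr_D[R'\in O]+\tfrac\delta2\le e^\varepsilon\Pr_D[R\in O]+\delta,$$
$$\Pr_D[R\in O]\le\Pr_D[R'\in O]+\tfrac\delta2\le e^\varepsilon\Pr_{D'}[R'\in O]+\delta.\qquad\square$$

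For example, take $\varepsilon=3$ and $\delta=e^{-10}$, the default parameters of Carvalho et al. Let $k=100$ and $c_j=0.1$. Then $\sigma_G=1.34$ satisfies (12) and gives $\rho_G<7.7$, compared with $\rho_{GW}\approx4.1$. A user with enough open items hands out ten times as much weight as in GW, against a threshold less than twice as high.

## 4 Knowledge Transfer

Theorems 1 and 3 place no condition on how a user ranks its items. They therefore cover ranking by public frequencies, as in the mechanism GW-KT of Carvalho et al.

SU can also start from the private histogram $H^{GW}$ built by GW or GW-KT with any cutoff $\Gamma\ge1$. As in those mechanisms, users follow a fixed global order.

**Theorem 4.** *In the setting of Theorem 1, let $K\supseteq B_1$ and $0<\theta\le1$. Start SU from $H=\theta H^{GW}$ and multiply all rates by $1-\theta$. The resulting mechanism is $(\varepsilon,\delta)$-DP for every policy. It releases each item with $H^{GW}[u]\ge\rho/\theta$ with probability at least $1-\exp(-\Lambda^{1/3})$.*

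*Proof.* Adding a user changes $H^{GW}$ by a vector in $B_1$. This is the argument in Lemma 1 of Carvalho et al., which we recall. The greedy update of user $i$ replaces $H[u]$, for $u\in W_i$, by
$$\min\Big\{\Gamma,\ H[u]+\Big(1-\sum_{u'\text{ ranked before }u}(\Gamma-H[u'])\Big)_+\Big\}.$$
This map is nondecreasing in $H$. The total weight it adds is $\min\{1,\sum_{u\in W_i}(\Gamma-H[u])\}$, which is nonincreasing in $H$. So the gap created by the extra user stays nonnegative, and its sum never grows.

It follows that the gap in SU still satisfies (P). Lemmas 2–4 used only (P) and the fact that weights are nonnegative and nondecreasing, so privacy holds. An item that starts at weight at least $\rho$ has intensity at least $\kappa b=\Lambda^{1/3}$ until it is released, which gives the second claim. □

Take $K_\eta$ as in Corollary 1 and $\theta=1-\eta$. On every database, each item whose weight in $H^{GW}$ is at least $\rho/\theta=(1+o(1))\rho_{GW}$ is released with probability $1-o(1)$. On top of this, every user has an adaptive $\ell_2$ budget of radius $\Lambda^{-1/4}$.

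## 5 Utility and Optimality

### 5.1 Impact of Reallocation

The greedy policy matches any schedule of waves, without knowing the schedule.

**Theorem 5.** *Run SU with a greedy policy. Let $S_1,\dots,S_m$ be disjoint nonempty sets of items with union $S$. Let $N_j$ be the smallest total rate that an item of $S_j$ receives when the released set is $S_1\cup\dots\cup S_{j-1}$. Let $0<\gamma<1$ and $T=\rho+\sigma\ln(|S|/\gamma)$. If $\sum_jT/N_j\le1$, then all of $S$ is released with probability at least $1-\gamma$.*

*Proof.* By Theorem 1 and a union bound, with probability at least $1-\gamma$ no item of $S$ reaches weight $T$ unreleased. Under a greedy policy, the rate of an unreleased item can only increase as other items are released. So once the first $j-1$ waves are out, wave $j$ is out within a further time $T/N_j$. □

For an example, fix $\varepsilon$ and $\delta$, use the weights $\hat c_j$, and let $d\to\infty$. Take $n=d^3$ users in $d^2$ groups of size $d$. All users rank the same $d^3$ common items first, in the same order. Each group then ranks $\lfloor d^{3/2}\rfloor$ items of its own, again in a shared order.

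With the common items as the first wave and the rest as the second, $N_1=d^{3/2-o(1)}$ and $N_2=d^{1/4-o(1)}$. So SU releases the whole union, about $n^{7/6}$ items, with probability tending to 1. In comparison:

- The histogram of GW has at most $n$ nonzero entries.
- A mechanism that samples $\Delta_0$ items releases at most $n\Delta_0$ items per round.
- The weights $\hat c_j$ without reallocation give each group item a weight that tends to 0.

### 5.2 Optimality of the Threshold

A *release rule* for $K$ is a randomized map $\mathcal A$ from finitely supported nonnegative histograms $H$ to subsets of their supports. We require that $\mathcal A(H)$ and $\mathcal A(H+w)$ be $(\varepsilon,\delta)$-indistinguishable for all $H$ and all $w\in K$. The rule has *threshold $T$* if $\Pr[u\in\mathcal A(H)]\ge1/2$ whenever $H[u]\ge T$. Its decisions on different items may be correlated in any way. Let $T^*(K,\varepsilon,\delta)$ be the infimum of the achievable thresholds.

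If every user keeps a constant rate on each unreleased item, the output law of SU depends only on the sum of the initial rates. This gives a release rule with threshold $\rho$, so $T^*\le(\tau(K)+o(1))L/\varepsilon$. To prove the converse, we first reduce to independent decisions.

**Lemma 5.** *Let $\mathcal A$ have threshold $T$, and let $G$ be a finite set of weights containing $0$ and $T$. There is a random function $\pi:G\to[0,1]$ with $\pi(0)=0$ and $\Pr[\pi(T)\ge1/4]\ge1/3$ that has the following property.*

*For $y\in G^m$, let $P_y$ be the joint law of $\pi$ and conditionally independent bits $X_j\sim\mathrm{Bernoulli}(\pi(y_j))$. If $y,z\in G^m$ and $z-y\in kK$ for an integer $k\ge1$, then $P_y$ and $P_z$ are $(k\varepsilon,\delta_k)$-indistinguishable, where $\delta_k=ke^{(k-1)\varepsilon}\delta$.*

*Proof.* Give $N$ items independent uniform weights $Y_u\in G$. Permute these items uniformly at random, apply $\mathcal A$, and undo the permutation. Let $X_u$ indicate that $u$ is released. The pairs $(Y_u,X_u)$ are exchangeable. Along a subsequence of $N\to\infty$, their finite-dimensional laws converge to those of an infinite exchangeable sequence.

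By de Finetti's theorem, this sequence is i.i.d. given a random distribution on $G\times\{0,1\}$. By the law of large numbers, the first marginal of that distribution is almost surely uniform. Let $\pi(y)$ be its conditional probability of $X=1$ given $Y=y$. Then $\pi(0)=0$ and $\mathbb E\pi(T)\ge1/2$, so $\Pr[\pi(T)\ge1/4]\ge1/3$. The weights $Y_1,\dots,Y_m$ are independent of $\pi$, so conditioning on $(Y_1,\dots,Y_m)=y$ gives the law $P_y$.

For finite $N$, consider the joint law of $X_1,\dots,X_m$ and the pairs with index above $m$. By group privacy, its versions conditioned on $y$ and on $z$ are $(k\varepsilon,\delta_k)$-indistinguishable. The inequalities pass to the limit for events on finitely many coordinates, and then to all events by approximation. Finally, $\pi$ is almost surely a function of the pairs with index above $m$. □

**Theorem 6.** *For every budget $K$ and every fixed $\varepsilon>0$,*
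$$T^*(K,\varepsilon,\delta)=(\tau(K)+o(1))\,L/\varepsilon .$$

*Proof.* Suppose that threshold $cL/\varepsilon$ is achievable along a sequence $\delta\to0$. We show that $\tau(K)\le c$.

*Step 1: a limiting profile.* Fix $M$ and let $G_M=\{ic/M!:0\le i\le M!\}$. Apply Lemma 5 to the weights $(L/\varepsilon)G_M$, and write $\pi(y)$ for $\pi(yL/\varepsilon)$.

Let $n_M$ be the number of ordered pairs $(y,z)$ of tuples over $G_M$ of equal length at most $M$. For each pair, let $k$ be the least positive integer such that $(L/\varepsilon)(z-y)$ or its negative lies in $kK$. Ignore the pair if there is no such $k$. Apply the lemma to the event that all $X_j=1$ and $\prod\pi(z_j)>e^{k\varepsilon}\prod\pi(y_j)$. This gives
$$\mathbb E\Big(\prod_j\pi(z_j)-e^{k\varepsilon}\prod_j\pi(y_j)\Big)_+\le\delta_k .$$

By Markov's inequality and a union bound, some realization of $\pi$ has $\pi(c)\ge1/4$ and has each of these positive parts at most $4n_M\delta_k$. If $t>0$ and $z-y$ or $y-z$ lies in $tK$, then $k\le\lceil tL/\varepsilon\rceil$. So this realization satisfies
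$$\prod_j\pi(z_j)\le e^{tL+\varepsilon}\Big(\prod_j\pi(y_j)+4n_M\lceil tL/\varepsilon\rceil e^{-L}\Big).$$

Take subsequential limits of $\min\{1,-\ln\pi(y)/L\}$, first as $\delta\to0$ and then as $M\to\infty$. We obtain $d:\cup_MG_M\to[0,1]$ with $d(0)=1$, $d(c)=0$, and
$$\min\Big\{1,\sum_jd(y_j)\Big\}\le t+\sum_jd(z_j)\qquad\text{if } z-y\in tK\text{ or }y-z\in tK. \tag{13}$$
The truncation at 1 is harmless, because (13) is trivial when some $d(z_j)=1$.

For tuples of length one, (13) shows that $d$ is Lipschitz, so $d$ extends to $[0,c]$. Inequality (13) extends as well. To see this, approximate each pair $y_j,z_j$ by grid points that are in the same order and no farther apart, and use that $K$ is closed under lowering entries.

*Step 2: an admissible function.* Let $y_1,\dots,y_m\in(0,c)$ be points where $d$ is differentiable, with $\sum d(y_j)<1$. Let $w\in K$, and set $w_j$ to zero wherever $d'(y_j)>0$. Applying (13) to $z=y+tw$ and letting $t\to0$ gives
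$$\sum_jw_j\,(-d'(y_j))_+\le1 .$$
Therefore the function
$$\beta(s)=\sup\{(-d'(y))_+:\ y\in(0,c),\ d(y)<s,\ d'(y)\text{ exists}\}$$
is finite, nondecreasing, and satisfies (1).

Fix an integer $n$. Put $y_0=c$, and for $1\le i\le n$ let $y_i$ be the largest $y$ with $d(y)\ge i/n$. Then $d(y_i)=i/n$, and $d<i/n$ on $(y_i,y_{i-1})$. Integrating $-d'$ over this interval gives
$$1/n\le\beta(i/n)\,(y_{i-1}-y_i).$$
As $n$ is arbitrary, $\beta$ is positive on $(0,1]$, and hence admissible. Summing over $i$,
$$c\ge\sum_{i=1}^n\frac1{n\,\beta(i/n)}\ge\int_{1/n}^1\frac{ds}{\beta(s)} .$$
Letting $n\to\infty$ gives $c\ge I(\beta)\ge\tau(K)$. □

### 5.3 Necessity of a Euclidean Bound

The next proof is a fingerprinting argument in the style of Bun, Ullman and Vadhan (2014).

**Theorem 7.** *Let $K$ be closed under permuting items and lowering entries, but unbounded in $\ell_2$. If $\delta<1/3$, no release rule for $K$ has a finite threshold.*

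*Proof.* Suppose a rule has threshold $T$. If some $w\in K$ has an entry of at least $T$, comparing $H=0$ with $H=w$ gives $\delta\ge1/2$. Otherwise, take $w\in K$ of large norm and round each nonzero entry down to the form $T/2^i$. This loses at most half of the norm.

Apply Lemma 5, whose proof does not use boundedness, to the multiples of the smallest nonzero entry that lie in $[0,T]$. For $j$ in the support of $w$, draw $y_j$ independently and uniformly from $\{0,w_j,\dots,T-w_j\}$. Averaged over $y$, the laws $P_y$ and $P_{y+w}$ are $(\varepsilon,\delta)$-indistinguishable.

Given $\pi$, the statistic $\sum w_jX_j$ has variance at most $\|w\|_2^2/4$ under either averaged law. By telescoping, its two conditional means differ by $\pi(T)\|w\|_2^2/T$. Consider the event that $\pi(T)\ge1/4$ and the statistic exceeds the midpoint of these means. Chebyshev's inequality gives
$$\frac13-\frac{16T^2}{\|w\|_2^2}\le e^\varepsilon\,\frac{16T^2}{\|w\|_2^2}+\delta .$$
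Letting $\|w\|_2\to\infty$ yields $\delta\ge1/3$. □

## 6 Conclusion

Set union without sampling requires neither an $\ell_1$ budget nor a contractive update rule. For every budget, users can react freely to released items at the leading-order threshold of the best non-adaptive release rule. At the threshold of GW, up to a factor $1+o(1)$, the total weight of a user can grow like the square root of the number of items it supports.

Three points remain open. The lower-order terms in (5) are much larger than those of GW and are probably far from optimal. Theorems 6 and 7 concern rules that see only the histogram, so they do not limit mechanisms that also inspect which users hold which items. Finally, SU-G has not been evaluated on real data.
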